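# When is the Volterra signature an expected signature?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Volterra signature $\mathrm{VSig}(x;K)$ places a memory kernel between consecutive times in the iterated integrals of a path, and thereby loses the shuffle identity. We ask whether the identity survives as an inequality, and whether $\mathrm{VSig}(x;K)$ is an average of classical signatures. For measurable, matrix-valued and possibly singular kernels, we prove that each property holds for all paths if and only if $K(t,s)=k(t,s)A(s)$ with $k$ scalar and completely positive. For nonzero completely positive convolution kernels, the Volterra signature satisfies exactly the same linear inequalities as the classical one. For the fractional kernel of order $\beta$ this covers $\beta\le1$, whereas for $\beta>1$ no nonconstant linear functional is even bounded below. Finally, no fixed truncation level decides the question.

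## 1. Introduction

The classical signature of a path satisfies the shuffle identity
$$\langle \ell\sqcup\!\sqcup\ell,\mathrm{Sig}(x)\rangle=\langle \ell,\mathrm{Sig}(x)\rangle^2 .$$
This makes its linear functionals an algebra. It also supplies linear functionals that are nonnegative on every path, as one needs in a linear model for a variance or an intensity.

The *Volterra signature* of Hager, Harang, Pelizzari and Tindel [HHPT], which builds on [HT], weights the iterated integrals by a kernel $K$ in order to encode memory. The shuffle identity then fails [HHPT, Remark 2.17]. For $K(t,s)=e^{-\lambda(t-s)}$, however, they prove the conversion formula
$$\mathrm{VSig}(x;K)^T_{0,T}=e^{-\lambda T}\,\mathrm{Sig}(x)_{0,T}+\int_0^T\lambda e^{-\lambda(T-r)}\,\mathrm{Sig}(x)_{r,T}\,dr. \tag{1.1}$$
For $\lambda\ge0$ the weights in (1.1) are nonnegative and sum to one. Exponential memory thus amounts to forgetting everything before a random time and averaging the classical signature of what remains. This suggests the following question.

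> For which kernels is the Volterra signature of every deterministic path the expected signature of a random path?

Our results fall into three groups.

- *Characterization.* The answer is that $K(t,s)=k(t,s)A(s)$ with $k$ scalar and completely positive (Theorem 2.7). We assume no continuity, sign or convolution structure. The same kernels are characterized by the shuffle inequality, and also by a Jensen inequality for scalar linear Volterra equations.

- *Linear inequalities.* For nonzero completely positive convolution kernels, truncated Volterra signatures and truncated classical signatures have the same closed convex hull. For fractional kernels of order $\beta>1$, the convex hull is the whole affine space (Theorem 3.2). We also treat the case of equality. For a nonconstant completely positive convolution kernel, only constant paths have a group-like Volterra signature (Theorem 3.3). For this class, that answers the question in [HHPT] about paths with trivial Volterra signature.

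- *No finite test.* For each $N$ there is a continuous convolution kernel whose Volterra signatures are, up to level $N$, averages of classical signatures for all paths in all dimensions, although this fails for the full series (Theorem 3.4).

**Related literature.** Cuchiero, Hager, Pachschwöll and Pelizzari [CHPP] and Ali, Feng and Tindel [AFT] recover a shuffle identity by enlarging the family of iterated integrals. We keep the original family and study its order structure. For a single tensor series with positive radius of convergence, Zhao [Zh, Theorem 19.3] relates positivity on shuffle squares to a representing law on group-like elements. We do not use that result, and our representing paths have bounded variation.

Completely positive convolution kernels are due to Clément and Nohel [CN], and the link between sub-Markov resolvents and potential kernels goes back to Hunt [Hu]. The sufficiency half of Theorem 2.7 is a form of Kac's moment formula [FP]. For equations of Caputo type it corresponds to Kolokoltsov's chronological Feynman–Kac formula [Ko]. What is new here is the converse, together with Section 3.

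The closest converse statements we know are Kingman's description of regenerative phenomena [Ki] and the characterizations of nonnegativity preserving kernels by Alfonsi [Al] and by Abi Jaber, Alfonsi and Szulda [AAS]. These start from a scalar nonnegative kernel that is finite on the diagonal. In our setting the scalar structure and the sign are conclusions, and there may be no diagonal values to work with. Nonnegativity of scalar linear Volterra equations also appears in [CF], in connection with comparison principles.

**Organization of the paper.** Section 2 fixes notation and proves the characterization. Section 3 studies linear inequalities for convolution kernels. Section 4 applies the results to the kernels and models of [HHPT].

## 2. The Volterra signature as an expected signature

After stating the main theorem, we construct the random path. We then prove the converse in two steps: the second level forces the factorization of $K$, and positivity of solutions forces complete positivity.

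### 2.1. Preliminaries

Fix $T>0$ and write $\Delta^n_{s,t}=\{s\le r_1\le\dots\le r_n\le t\}$. We denote by $T((\mathbb R^m))$ the space of tensor series and by $\pi_{\le N}$ the truncation at level $N$. A finite linear combination of words $\ell$ acts on tensor series through the pairing $\langle\ell,\cdot\rangle$. Paths $x:[0,T]\to\mathbb R^d$ are Lipschitz, and $\dot x$ is a bounded Borel version of the derivative.

**Hypothesis 2.1.** The kernel $K(t,s)\in\mathcal L(\mathbb R^d;\mathbb R^m)$ is Borel on $[0,T]^2$ and vanishes for $s>t$. Moreover, with $I$ ranging over intervals,
$$\omega(h):=\sup_{t\in[0,T]}\ \sup_{|I|\le h}\int_I|K(t,s)|\,ds\longrightarrow0\qquad\text{as }h\to0 .$$

This covers the classes $L^{\infty,p}$, $p>1$, of [HHPT], and every integrable convolution kernel. A scalar kernel $k$ is identified with $k\,\mathrm{Id}$.

**Definition 2.2** ([HHPT]). For $s\le t\le\tau$, the Volterra signature has level zero equal to $1$ and
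$$\mathrm{VSig}(x;K)^{(n),\tau}_{s,t}=\int_{\Delta^n_{s,t}}K(r_2,r_1)\dot x_{r_1}\otimes\cdots\otimes K(r_{n+1},r_n)\dot x_{r_n}\,dr,\qquad r_{n+1}=\tau .$$
We abbreviate $\mathbf z_t=\mathrm{VSig}(x;K)^t_{0,t}$.

By Fubini's theorem,
$$\mathrm{VSig}(x;K)^\tau_{0,t}=1+\int_0^t\mathbf z_s\otimes K(\tau,s)\dot x_s\,ds. \tag{2.1}$$
In particular, changing each $K(t,\cdot)$ on a null set has no effect.

**Definition 2.3.** A tensor series is an *expected signature* if it equals $\mathbb E[\mathrm{Sig}(X)]$ for a random continuous path $X$ of bounded variation whose signature has integrable coordinates.

**Notation 2.4.** Let $\mathcal B$ be the space of bounded Borel functions on $[0,T]$ with the supremum norm. For a scalar kernel $k$ satisfying Hypothesis 2.1 and $f,g\in\mathcal B$, set
$$Ug(t)=\int_0^tk(t,s)g(s)\,ds,\qquad U_fg=U(fg).$$

**Lemma 2.5.** *The operator $U$ is quasinilpotent, that is, $\|U^n\|^{1/n}\to0$.*

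*Proof.* Cut $[0,T]$ into $J$ equal intervals. An ordered $n$-tuple can be distributed among them in at most $(n+1)^J$ ways. Integrating successively in $r_1,\dots,r_n$ gives $\|U^n\|\le(n+1)^J\omega(T/J)^n$. Take $n$-th roots, let $n\to\infty$, and then let $J\to\infty$. ∎

The lemma applies equally to $U_f$. Hence $y^f=\sum_{n\ge0}U_f^n1$ is the unique solution in $\mathcal B$ of $y=1+U(fy)$. Likewise, the resolvent
$$R_\lambda=(\mathrm{Id}+\lambda U)^{-1}U=\sum_{n\ge1}(-\lambda)^{n-1}U^n$$
is a Volterra integral operator for every $\lambda$. We write $r_\lambda$ for its kernel.

**Definition 2.6.** A scalar kernel satisfying Hypothesis 2.1 is *completely positive* if, for every $\lambda>0$, the operator $R_\lambda$ preserves nonnegative functions and $\lambda R_\lambda1\le1$.

For convolution kernels this is the definition in [CN]. We can now state the main result.

**Theorem 2.7.** *Let $K$ satisfy Hypothesis 2.1. The following are equivalent.*

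(i) *For all $x$ and $t$, the series $\mathbf z_t$ is an expected signature.*

(ii) *For all $x$, $t$ and $\ell$, we have $\langle\ell\sqcup\!\sqcup\ell,\mathbf z_t\rangle\ge\langle\ell,\mathbf z_t\rangle^2$.*

(iii) *For all $x$ and $a\in\mathbb R^m$, the solution of $y_t=1+\int_0^ty_s\langle a,K(t,s)\dot x_s\rangle\,ds$ satisfies*
$$y_t\ge\exp\int_0^t\langle a,K(t,s)\dot x_s\rangle\,ds,\qquad t\in[0,T].$$

(iv) *There are a completely positive scalar kernel $k$ and a bounded Borel map $A:[0,T]\to\mathcal L(\mathbb R^d;\mathbb R^m)$ such that, for every $t$, we have $K(t,s)=k(t,s)A(s)$ for a.e. $s$.*

*In (iv) one can take $k=|K|$.*

The mean of any random group-like element with integrable coordinates satisfies the inequality in (ii). Allowing random rough paths in (i) would therefore give no further kernels.

### 2.2. Random clocks

Let $k$ be completely positive, and fix $\tau\in[0,T]$ and $\lambda>0$. Then $P(t,ds)=\lambda r_\lambda(t,s)\,ds$ is a sub-Markov kernel carried by $[0,t)$. We denote by $\tau=S_0>S_1>\dots>S_\zeta$ the associated chain, run until it is killed.

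**Proposition 2.8.** *Assume (iv) and set $v_s=A(s)\dot x_s$.*

(a) *For every $\lambda>0$, the lifetime $\zeta$ is finite a.s., and*
$$\mathbf z_\tau=\mathbb E\big[(1+\lambda^{-1}v_{S_\zeta})\otimes\cdots\otimes(1+\lambda^{-1}v_{S_1})\big].$$

(b) *There is a random finite measure $M$ on $[0,\tau]$, without atoms and depending only on $k$ and $\tau$, such that*
$$\mathrm{VSig}(x;K)^\tau_{s,t}=\mathbb E[\mathrm{Sig}(X)_{s,t}],\qquad X_u=\int_0^uv_r\,M(dr),\qquad s\le t\le\tau. \tag{2.2}$$

*Proof.* The operator $P=\lambda(\mathrm{Id}+\lambda U)^{-1}U$ is quasinilpotent, since its factors commute. Also $\mathrm{Id}-P=(\mathrm{Id}+\lambda U)^{-1}$. Therefore
$$\sum_{j\ge1}P^j=\lambda U. \tag{2.3}$$
In particular $k(t,\cdot)\ge0$ a.e., and $\mathbb E\zeta=\lambda U1(\tau)<\infty$.

Let $\mu_n$ be the symmetric measure on $[0,\tau]^n$ whose density on $\Delta^n_{0,\tau}$ is $\prod_{l}k(r_{l+1},r_l)$. For nonnegative $f_1,\dots,f_n\in\mathcal B$, the Markov property and (2.3) give
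$$\mathbb E\sum_{\zeta\ge j_1>\dots>j_n\ge1}\ \prod_{l=1}^nf_l(S_{j_l})=\lambda^n\,U_{f_n}\cdots U_{f_1}1(\tau)=\lambda^n\int_{\Delta^n_{0,\tau}}\prod_{l=1}^nf_l(r_l)\,d\mu_n. \tag{2.4}$$
By linearity (2.4) extends to signed $f_l$. Expanding the product in (a) now proves (a).

For (b), put $M^\lambda=\lambda^{-1}\sum_{j=1}^\zeta\delta_{S_j}$. By (2.4), the terms of $\mathbb E[(M^\lambda)^{\otimes n}]$ with distinct indices sum to $\mu_n$. The other terms have total mass
$$\lambda^{-n}\,\mathbb E[\zeta^n-\zeta(\zeta-1)\cdots(\zeta-n+1)]=O(\lambda^{-1}),\qquad\lambda\to\infty,$$
because the $j$-th factorial moment of $\zeta$ is $\lambda^j\mu_j([0,\tau]^j)$. Thus every moment of the total mass of $M^\lambda$ stays bounded.

It follows that along a subsequence $M^\lambda$ converges in law, for the weak topology, to a random measure $M$. Testing against continuous functions and using uniform integrability, we get $\mathbb E[M^{\otimes n}]=\mu_n$ for all $n$. Since $\mu_2$ does not charge the diagonal, $M$ has no atoms a.s. Hence $X$ is continuous and of bounded variation, and
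$$\mathbb E[\mathrm{Sig}(X)^{(n)}_{s,t}]=\int_{\Delta^n_{s,t}}v_{r_1}\otimes\cdots\otimes v_{r_n}\,d\mu_n=\mathrm{VSig}(x;K)^{(n),\tau}_{s,t}.\qquad∎$$

### 2.3. Rigidity at the second level

For a continuous kernel one could learn about signs by concentrating $\dot x$ near a point and reading off $K(s,s)$. That is not available here. We use an entire function instead, as in the usual proof of Gelfand's theorem that a bounded group with quasinilpotent generator is trivial.

**Lemma 2.9.** *Let $k$ be a real scalar kernel satisfying Hypothesis 2.1, and suppose that*
$$2U(f\,Uf)\ge(Uf)^2\quad\text{on }[0,T],\qquad f\in\mathcal B. \tag{2.5}$$
*Then for all $t_1,t_2$ we have $k(t_1,s)k(t_2,s)\ge0$ for a.e. $s$.*

*Proof.* Suppose not. After possibly exchanging $t_1$ and $t_2$, there are $\delta>0$ and a Borel set $E$ of positive measure on which
$$\delta\le k(t_1,s)\le\delta^{-1},\qquad\delta\le-k(t_2,s)\le\delta^{-1}.$$
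The operator $Vg=1_EU(1_Eg)$ is quasinilpotent by Lemma 2.5. For $\theta\in\mathbb C$ define
$$u_\theta=e^{\theta V}1_E,\qquad\Phi_i(\theta)=\int_Ek(t_i,s)\,u_\theta(s)^2\,ds .$$
Quasinilpotence gives $\|u_\theta\|\le C_\varepsilon e^{\varepsilon|\theta|}$ for every $\varepsilon>0$. So $\Phi_1$ is entire of exponential type zero.

Each $u_\theta$ vanishes off $E$. For real $\theta$, (2.5) therefore yields
$$\Phi_i'(\theta)=2U(u_\theta\,Uu_\theta)(t_i)\ge(Uu_\theta(t_i))^2\ge0. \tag{2.6}$$
Both functions are thus nondecreasing on $\mathbb R$. For $\theta\le0$ this gives $0\le\Phi_1(\theta)\le\Phi_1(0)$. For $\theta\ge0$ it gives
$$0\le\Phi_1(\theta)\le-\delta^{-2}\Phi_2(\theta)\le-\delta^{-2}\Phi_2(0).$$
Hence $\Phi_1$ is bounded on $\mathbb R$.

Bernstein's inequality [Bo, Theorem 11.1.2] states that an entire function of exponential type at most $\sigma$, bounded by $C$ on $\mathbb R$, has derivative bounded by $\sigma C$ there. Letting $\sigma\to0$ gives $\Phi_1'=0$. But (2.6) gives $\Phi_1'(0)\ge(\delta|E|)^2>0$, a contradiction. ∎

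**Proposition 2.10.** *Let $K$ satisfy Hypothesis 2.1, and suppose that*
$$2\langle a\otimes a,\mathbf z^{(2)}_t\rangle\ge\langle a,\mathbf z_t^{(1)}\rangle^2\qquad\text{for all }a,x,t. \tag{2.7}$$
*Then there is a Borel map $A$ with $|A|=1$ such that, for every $t$, we have $K(t,s)=|K(t,s)|A(s)$ for a.e. $s$.*

*Proof.* Taking $\dot x=fv$ with $v\in\mathbb R^d$ shows that the scalar kernel $\langle a,K(t,s)v\rangle$ satisfies (2.5). Fix $t_1,t_2$ and apply Lemma 2.9 for a countable dense set of pairs $(a,v)$. For a.e. $s$, the matrices $B=K(t_1,s)$ and $C=K(t_2,s)$ then satisfy
$$\langle a,Bv\rangle\langle a,Cv\rangle\ge0\qquad\text{for all }a,v .$$

We claim that if $B\ne0$, then $C$ is a nonnegative multiple of $B$. If two linear forms have a nonnegative product and the first is nonzero, the second is a nonnegative multiple of the first. Choose $a_0$ with $B^\top a_0\neq0$. Then $C^\top a_0=\theta B^\top a_0$ for some $\theta\ge0$. Similarly, for each $v$ with $\langle a_0,Bv\rangle\ne0$ we have $Cv=\theta(v)Bv$, and pairing with $a_0$ gives $\theta(v)=\theta$. Such $v$ are dense, so $C=\theta B$.

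Now choose $(t_j)$ so that $\{K(t_j,\cdot)\}$ is $L^1$-dense in $\{K(t,\cdot):t\in[0,T]\}$. Let $A(s)=K(t_j,s)/|K(t_j,s)|$ for the first $j$ with $K(t_j,s)\neq0$. Where there is no such $j$, let $A(s)$ be a fixed matrix of norm one. On the latter set every $K(t,\cdot)$ vanishes a.e., by density. On its complement, the claim applied to the pairs $(t_j,t)$ gives the factorization. ∎

### 2.4. From positive solutions to complete positivity

The next lemma uses a splitting argument, in the spirit of the approximation schemes of [Al].

**Lemma 2.11.** *Let $k\ge0$ satisfy Hypothesis 2.1. If $y^f\ge0$ for every $f\in\mathcal B$, then $k$ is completely positive.*

*Proof.* Fix $\lambda>0$. We have $1-\lambda R_\lambda1=y^{-\lambda}\ge0$, so it remains to show that $R_\lambda$ preserves nonnegativity.

First let $\phi\in\mathcal B$ be nonnegative and vanish on $[b,T]$. For $\varepsilon\ge0$ let $u^\varepsilon$ solve
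$$u^\varepsilon=\varepsilon+U\phi-\lambda U(1_{[b,T]}u^\varepsilon). \tag{2.8}$$
On $[0,b)$ we have $u^\varepsilon=\varepsilon+U\phi\ge\varepsilon$. For $\varepsilon>0$, the function $f=\phi/(\varepsilon+U\phi)-\lambda1_{[b,T]}$ is bounded, and (2.8) reads $u^\varepsilon=\varepsilon+U(fu^\varepsilon)$. Hence $u^\varepsilon=\varepsilon y^f\ge0$. Since the solution of (2.8) is affine in $\varepsilon$, we get $u^0\ge0$.

Now take any nonnegative $\phi\in\mathcal B$. Cut $[0,T)$ into intervals $I_j=[b_{j-1},b_j)$ of length $h$, and put $\phi_j=\phi1_{I_j}$. Let $u_j\ge0$ solve (2.8) with data $\phi_j$, $b=b_j$ and $\varepsilon=0$. It vanishes before $I_j$ and equals $U\phi_j$ on $I_j$. Consequently
$$(\mathrm{Id}+\lambda U)u_j=U\phi_j+\lambda U(1_{I_j}U\phi_j).$$
Summing over $j$ gives
$$0\le\sum_ju_j=R_\lambda(\phi+\lambda e_h),\qquad e_h=\sum_j1_{I_j}U\phi_j .$$
As $\|e_h\|\le\omega(h)\|\phi\|\to0$, we conclude that $R_\lambda\phi\ge0$. ∎

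*Proof of Theorem 2.7.* Proposition 2.8 gives (iv)⇒(i). For (i)⇒(ii), the difference of the two sides of (ii) is the variance of $\langle\ell,\mathrm{Sig}(X)\rangle$.

For the other implications, note that by Lemma 2.5 the solution in (iii) is the absolutely convergent series
$$y_t=\sum_{n\ge0}\frac{\alpha_n}{n!},\qquad\alpha_n=n!\,\langle a^{\otimes n},\mathbf z_t^{(n)}\rangle. \tag{2.9}$$

(ii)⇒(iii). The $n$-th shuffle power of $a$ is $n!\,a^{\otimes n}$. Applying (ii) to shuffle polynomials in $a$ shows that the Hankel matrices $(\alpha_{i+j})$ are positive semidefinite. By Hamburger's theorem, the $\alpha_n$ are the moments of a probability measure $\nu$ on $\mathbb R$. The even terms of (2.9) show that $\cosh$ is $\nu$-integrable. Thus $y_t=\int e^u\,\nu(du)\ge e^{\alpha_1}$, by Jensen's inequality.

(iii)⇒(iv). Replace $a$ by $\varepsilon a$ and compare the terms of order $\varepsilon^2$ in (iii). This gives (2.7). By Proposition 2.10, $K(t,s)=k(t,s)A(s)$ with $k=|K|$ and $|A|=1$.

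By Fubini's theorem there is an $a$ such that $b(s)=A(s)^\top a\ne0$ for a.e. $s$. Given $f\in\mathcal B$, put $f_n=f1_{\{|b|\ge1/n\}}$ and choose the Lipschitz path with $\dot x=f_nb/|b|^2$. The solution in (iii) is then $y^{f_n}$, which is therefore positive. Dominated convergence in the series for $y^{f_n}$ gives $y^f\ge0$. By Lemma 2.11, $k$ is completely positive. ∎

For convolution kernels it is enough to look at the terminal time.

**Corollary 2.12.** *Let $K(t,s)=K(t-s)$ with $K\in L^1(0,T)$. Then (i) holds at $t=T$ if and only if (ii) holds at $t=T$, if and only if $K=kA$ a.e. for a constant matrix $A$ and a completely positive $k\in L^1(0,T)$.*

*Proof.* The series $\mathbf z_t$ is the terminal Volterra signature of the path $s\mapsto x_{(s-T+t)^+}$. So (i) or (ii) at time $T$ implies the same property at all times. Theorem 2.7 then gives $K(t-s)=|K(t-s)|A(s)$, with $|K|$ completely positive. By Fubini's theorem, for a.e. $u$ with $K(u)\neq0$ we have $A=K(u)/|K(u)|$ a.e. on $(0,T-u)$. Any two of these intervals overlap, so $K/|K|$ is a.e. constant where it is defined. The converse is part of Theorem 2.7. ∎

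## 3. Linear inequalities for the Volterra signature

In this section $k\in L^1(0,T)$ is a scalar convolution kernel and $m=d\ge1$. We compare the linear inequalities satisfied by $\mathbf z_T$ with the classical ones, treat the case of equality, and then consider truncation.

We use the following result of Clément and Nohel [CN, Theorem 2.2]. A nonzero $k\in L^1(0,T)$ is completely positive if and only if
$$c\,k+\varrho*k=1\quad\text{a.e. on }(0,T) \tag{3.1}$$
for some $c\ge0$ and some nonnegative nonincreasing $\varrho\in L^1(0,T)$.

**Lemma 3.1.** *If $k\ne0$ is completely positive, the measure $k(u)\,du$ has support $[0,T]$.*

*Proof.* By (3.1), $k$ does not vanish a.e. on any interval $(0,\varepsilon)$. By (2.3), $k=\sum_{j\ge1}r_1^{*j}$ with $r_1\ge0$. So $k*k=\sum_j(j-1)r_1^{*j}$ vanishes a.e. where $k$ does. The support is therefore stable under sums that remain below $T$. It is closed and contains arbitrarily small positive numbers, so it is $[0,T]$. ∎

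### 3.1. The convex hull

Let $G^N$ be the set of classical signatures of continuous paths of bounded variation, truncated at level $N$. It is closed, and it consists of the finite products of truncated exponentials $\exp(v)$, $v\in\mathbb R^d$ [FV, Chapter 7]. Put
$$\mathcal R^N(k)=\{\pi_{\le N}\mathrm{VSig}(x;k)^T_{0,T}:\ x\text{ Lipschitz}\}.$$

**Theorem 3.2.**

(a) *We have $\overline{\mathrm{conv}}\,\mathcal R^N(k)=\overline{\mathrm{conv}}\,G^N$ for all $N$ if and only if $k\neq0$ and one of $\pm k$ is completely positive.*

(b) *If $k$ is continuous on $[0,T]$ and $k(0)=0$, every linear functional that is bounded below on $\mathcal R^N(k)$ is constant there. If moreover $k>0$ on $(0,T]$, then $\mathrm{conv}\,\mathcal R^N(k)$ consists of all truncated series with level zero equal to $1$.*

*Proof.* (a) Equality of the hulls excludes $k=0$. It also gives $\langle\ell\sqcup\!\sqcup\ell,\mathbf z_T\rangle\ge0$ for all $\ell$. Replacing $\ell$ by $\ell-\langle\ell,\mathbf z_T\rangle\varnothing$ yields (ii) at time $T$, and Corollary 2.12 applies.

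Conversely, since $\mathrm{VSig}(x;-k)=\mathrm{VSig}(-x;k)$, we may assume that $k\neq0$ is completely positive. Proposition 2.8 gives $\mathcal R^N(k)\subset\overline{\mathrm{conv}}\,G^N$. We show that $G^N\subset\overline{\mathcal R^N(k)}$, working in the truncated algebra.

By Lemma 3.1, $\gamma_\varepsilon=\int_0^\varepsilon k>0$. Put $h_\varepsilon=\gamma_\varepsilon^{-1}1_{[T-\varepsilon,T]}$, so that $\|U_{h_\varepsilon}\|\le1$ and $U_{h_\varepsilon}1(T)=1$. Along some sequence $\varepsilon\to0$, the numbers $U^n_{h_\varepsilon}1(T)$ converge to limits $c_n$ for $n\le N$, with $c_0=c_1=1$. Set $e(v)=\sum_{n\le N}c_nv^{\otimes n}$.

Given $x$ and $v\in\mathbb R^d$, define $x^\varepsilon$ by $\dot x^\varepsilon=\dot x\,1_{[0,T-\varepsilon)}+v\,h_\varepsilon$. Splitting each simplex at $T-\varepsilon$ gives
$$\mathrm{VSig}(x^\varepsilon;k)^T_{0,T}=\sum_{n\le N}(U^n_{h_\varepsilon}\mathbf w)(T)\otimes v^{\otimes n},\qquad\mathbf w_r=\mathrm{VSig}(x;k)^r_{0,T-\varepsilon},\quad r\in[T-\varepsilon,T].$$
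By (2.1), with $C$ independent of $\varepsilon$ and $r$,
$$|\mathbf w_r-\mathbf z_T|\le C\int_0^{T-\varepsilon}|k(r-s)-k(T-s)|\,ds+C\gamma_\varepsilon .$$
This tends to zero uniformly in $r$, by continuity of translations in $L^1$. Hence $\mathrm{VSig}(x^\varepsilon;k)^T_{0,T}\to\mathbf z_T\otimes e(v)$.

The closure of $\mathcal R^N(k)$ is thus stable under right multiplication by $e(v)$, for every $v$. Since $e(v/j)^{\otimes j}\to\exp(v)$, it is also stable under right multiplication by $\exp(v)$. It contains $1$, so it contains $G^N$.

(b) Write $\langle\ell,\mathbf z_T\rangle=\sum_nF_n(x)$, where $F_n$ is the contribution of level $n$. For $0<r_1<\dots<r_n<r_{n+1}=T$ and $v_1,\dots,v_n\in\mathbb R^d$, take $\dot x^\varepsilon=\varepsilon^{-1}\sum_jv_j1_{[r_j,r_j+\varepsilon]}$. The part of $F_n(x^\varepsilon)$ in which two consecutive variables lie in the same interval is $O(\sup_{[0,\varepsilon]}|k|)$. Therefore
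$$F_n(x^\varepsilon)\longrightarrow\langle\ell,v_1\otimes\cdots\otimes v_n\rangle\prod_{l=1}^nk(r_{l+1}-r_l). \tag{3.2}$$

If $n\ge1$ and $F_n\not\equiv0$, the right-hand side is nonzero for some choice of the $r_j$ and $v_j$. It is odd in $v_1$, so $F_n$ takes a negative value. Apply this to the largest such $n$ and multiply the path by a large constant. This shows that $\langle\ell,\mathbf z_T\rangle$ is unbounded below unless it is constant.

If $k>0$ on $(0,T]$, then (3.2) also shows that $F_n\not\equiv0$ whenever $\ell$ has a nonzero component of degree $n$. So $\mathrm{conv}\,\mathcal R^N(k)$ lies in no closed half-space of the affine space in question. A convex set in finite dimensions with this property is the whole space. ∎

### 3.2. The case of equality

Many nonconstant paths have trivial classical signature. For a completely positive kernel with any memory at all, two levels already rule this out.

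**Theorem 3.3.** *Let $k$ be completely positive and not a.e. constant. If $2\mathbf z_T^{ii}=(\mathbf z_T^i)^2$ for a letter $i$, then the component $x^i$ is constant. In particular, $\mathbf z_T$ is group-like, or trivial, only when $x$ is constant.*

*Proof.* We use a standard energy identity for nonincreasing kernels; compare [GLS, Chapter 18]. In (3.1) we have $\varrho\neq0$, since $k$ is not constant. Take $\varrho$ right-continuous, and let $\Pi\ne0$ be the measure on $(0,T]$ with $\Pi((h,T])=\varrho(h)$ for $0<h<T$. For $g\in C^1((-\infty,T])$ vanishing on $(-\infty,0]$, put
$$\mathcal Dg(t)=cg'(t)+(\varrho*g')(t)=cg'(t)+\int\big(g(t)-g(t-h)\big)\,\Pi(dh).$$
By (3.1), $U\mathcal Dg=g$.

Let $f\in C_c^\infty(0,T)$ and $u=k*f$, extended by zero to negative times. Then $\mathcal Du=f$, and
$$2u\,\mathcal Du(t)-\mathcal D(u^2)(t)=\int(u_t-u_{t-h})^2\,\Pi(dh).$$
Apply $U$ and evaluate at $T$. Then approximate $\dot x^i$ boundedly and a.e. by such functions $f$. With $u=k*\dot x^i$, Fatou's lemma gives
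$$2\mathbf z^{ii}_T-(\mathbf z_T^i)^2\ge\int\Pi(dh)\int_0^Tk(T-t)\,(u_t-u_{t-h})^2\,dt .$$

If the left-hand side vanishes, so does the inner integral for some $h>0$. Since $u$ is continuous, Lemma 3.1 gives $u_t=u_{t-h}$ for all $t\in[0,T]$. As $u$ vanishes at negative times, $u=0$. Finally, (3.1) gives $x^i-x_0^i=cu+\varrho*u=0$. ∎

### 3.3. No truncation level suffices

Proposition 2.10 and Theorem 3.3 use only two levels. Complete positivity itself cannot be detected at any fixed level.

**Theorem 3.4.** *For every $N\ge1$ there is a continuous convolution kernel $k$ with $k(0)=1$ such that, in every dimension $d$:*

(a) *$\mathcal R^N(k)\subset\mathrm{conv}\,G^N$;*

(b) *for some $x$, the series $\mathrm{VSig}(x;k)^T_{0,T}$ is not an expected signature.*

*Proof.* We build a clock with signed probabilities, whose negative part requires a very long pause. By a linear change of time we may take $T=n+2$, where the integer $n$ will be chosen large.

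*Step 1: The kernel.* Let $\xi$ be the Markov chain on $\{0,1\}$ with both jump rates equal to one and $\xi_0=1$. Fix $b_0\in C_c(0,1)$ with $\int b_0(u)e^{-u}du=0$ and $\min b_0=-2$. Put $b(u)=b_0(u-n-1)$.

For small $|\theta|$, consider the alternating renewal process obtained by giving the sojourns at $0$ the density $(1+\theta b(u))e^{-u}$. Its likelihood ratio with respect to $\xi$ on $[0,T]$ has a factor $1+\theta b(u)$ for each completed sojourn at $0$ of length $u$. An unfinished sojourn at $0$ of age $u$ contributes $1+\theta e^u\int_u^\infty b(v)e^{-v}dv$.

A factor differs from $1$ only if $u>n+1$, which can happen at most once. So the ratio is $1+\theta D$, where $D$ does not depend on $\theta$ and
$$|D|\le\|b_0\|_\infty,\qquad\mathbb P(D<-1)>0,\qquad D=0\ \text{ off }\ H:=\{\xi=0\text{ on }[1,n+1]\}.$$

Set $k_\theta(u)=\mathbb E[(1+\theta D)\xi_u]$. The sojourns at $1$ are still exponential, so the modified process starts afresh at any fixed time at which it equals $1$. For $0=u_0\le u_1\le\dots\le u_j\le T$, this gives
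$$\mathbb E[(1+\theta D)\xi_{u_1}\cdots\xi_{u_j}]=\prod_{l=1}^jk_\theta(u_l-u_{l-1}).$$
Both sides are polynomials in $\theta$, so the identity persists at $\theta=1$. Let $k=k_1$. It is continuous, because $\xi$ has no fixed jump times, and $k(0)=1$. Substituting $u=T-r$ and integrating, we obtain
$$\mathrm{VSig}(x;k)^T_{0,T}=\mathbb E[(1+D)\,\mathrm{Sig}(X)_{0,T}],\qquad X_t=\int_0^t\xi_{T-s}\,dx_s. \tag{3.3}$$

*Step 2: Proof of (b).* Suppose that $k$ is completely positive. By Theorem 2.7 and (3.3), $\mathbb E[(1+D)\,q(X_T)^2]\ge0$ for every polynomial $q$, every dimension and every path. Take $\dot x^i=1_{[0,t_i]}$, where $(t_i)$ is dense in $[0,T]$. The bounded variables $X_T^i$ generate the $\sigma$-field of $\xi|_{[0,T]}$ up to null sets, so polynomials in them are dense in $L^2$. Approximating $1_{\{D<-1\}}$ gives $\mathbb E[(1+D)1_{\{D<-1\}}]\ge0$, which is false.

Since $k(0)=1$, the kernel $-k$ is not completely positive either. Corollary 2.12 now gives (b) in every dimension.

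*Step 3: Proof of (a).* The variable $Y=\pi_{\le N}\mathrm{Sig}(X)_{0,T}$ is bounded. The convex hull of the support of its law is therefore a compact subset of $\mathrm{conv}\,G^N$. By (3.3) and separation, it suffices to prove that $\mathbb E[(1+D)F]\ge0$ whenever $F=\langle\ell,Y\rangle\ge0$ a.s. We use symmetrization, as in the polynomial method for Boolean functions [MP].

Condition on $Z=\{\xi_1=\xi_2=\dots=\xi_{n+1}=0\}$. The restrictions of $\xi$ to the $n+2$ unit intervals become independent. Each of the $n$ inner pieces is nonconstant with probability $p_0=1-1/\cosh1<1/2$. Let $Q_p$ be the law obtained by changing this probability to $p$, keeping the law of a piece given that it is nonconstant. Put $\varphi(p)=\mathbb E_{Q_p}F$.

The variable $F$ is a sum of integrals of monomials $\xi_{u_1}\cdots\xi_{u_j}$ with $j\le N$. Each monomial involves at most $N$ pieces, so $\varphi$ is a polynomial of degree at most $N$. For $p_0\le p\le p_0(1+1/n)$ we have $dQ_p/dQ_{p_0}\le(1+1/n)^n\le e$, and hence $0\le\varphi(p)\le e\,\varphi(p_0)$. Lagrange interpolation at $N+1$ equally spaced points of this interval gives
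$$\varphi(0)\le e(N+1)(2nN)^N\varphi(p_0).$$

Now $\mathbb E[F1_H]=\mathbb P(Z)(1-p_0)^n\varphi(0)$ and $\mathbb P(Z)\varphi(p_0)\le\mathbb EF$. Therefore
$$|\mathbb E[DF]|\le\|b_0\|_\infty\,e(N+1)(2nN)^N(\cosh1)^{-n}\;\mathbb EF .$$
The constant does not depend on $d$, $x$ or $\ell$, and it is at most one for large $n$. This proves (a). ∎

## 4. Applications

We first go through the kernels used in [HHPT], and then record what the representation says about models built on them.

### 4.1. Fractional and finite state space kernels

**Example 4.1.** Let $k_\beta(u)=u^{\beta-1}/\Gamma(\beta)$. For $\beta<1$, (3.1) holds with $c=0$ and $\varrho=k_{1-\beta}$. By Kac's moment formula, the clock in (2.2) can be taken to be the occupation measure on $[0,\tau]$ of $\tau-\sigma$, where $\sigma$ is a standard $\beta$-stable subordinator. Theorem 3.2 gives
$$\overline{\mathrm{conv}}\,\mathcal R^N(k_\beta)=\begin{cases}\overline{\mathrm{conv}}\,G^N,&0<\beta\le1,\\[2pt] \{\mathbf a:\mathbf a^{(0)}=1\},&\beta>1.\end{cases}$$

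**Example 4.2.** For $k(u)=e^{-\lambda u}$ with $\lambda>0$, one can take for $M$ Lebesgue measure on $[(\tau-\eta)^+,\tau]$, with $\eta$ exponential of rate $\lambda$. This recovers (1.1). Sums of decaying exponentials with positive weights are completely monotone, and hence completely positive [CN].

In contrast, the diagonal kernel $\mathrm{diag}(\alpha_ie^{-\lambda_iu})$ with all $\alpha_i>0$ violates the condition of Corollary 2.12 as soon as two rates differ. By Proposition 2.10, the shuffle inequality then fails already at level two. All channels must share one memory profile.

**Example 4.3.** Let $k(u)=\mathbf 1^\top e^{-\Lambda u}b$ with $\Lambda\in\mathbb R^{2\times2}$ and $k(0)=1$. Its Laplace transform is $(z+a)/\det(z+\Lambda)$ for some real $a$. Polynomial division shows that the equation in (3.1) holds with
$$c=1,\qquad\varrho(u)=\operatorname{tr}\Lambda-a+\det(a-\Lambda)\int_0^ue^{-av}\,dv .$$
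The pair $(c,\varrho)$ is unique, since $L*k=L'*k=1$ implies $1*L=1*L'$. Hence $k$ is completely positive if and only if $\det(a-\Lambda)\le0$ and $\varrho(T)\ge0$. If $\Lambda$ has non-real eigenvalues, as for a damped cosine, this fails on every horizon.

### 4.2. Linear models and the signature kernel

Assume that $K$ satisfies (iv). The clock of Proposition 2.8 has $\mathbb E[M([0,\tau])^n]=n!\,U^n1(\tau)$. By Lemma 2.5, the length of $X$ thus has all exponential moments, so (2.2) may be summed over levels.

**Remark 4.4.** The Volterra signature kernel of [HHPT] satisfies
$$\kappa^K(x,w)_{T,T}=\mathbb E\,\langle\mathrm{Sig}(X)_{0,T},\mathrm{Sig}(W)_{0,T}\rangle,$$
where $X$ and $W$ are built from $x$ and $w$ with independent clocks. The distance it induces between two deterministic paths is therefore the signature maximum mean discrepancy of [CO], without tensor normalization, between the laws of $X$ and $W$.

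**Remark 4.5.** For any positive semidefinite matrix $Q$ indexed by finitely many words, the linear model
$$x\longmapsto\sum_{v,w}Q_{vw}\,\langle v\sqcup\!\sqcup w,\mathrm{VSig}(x;K)^T_{0,T}\rangle$$
is nonnegative on every input. A regression for a positive quantity, such as realized volatility, can thus be given a guaranteed sign by a semidefinite constraint. For a fractional kernel with $\beta>1$, Theorem 3.2(b) shows that no nonconstant linear model has such a guarantee.
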